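\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tW}{\widetilde W}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of the Asymptotic Properties of Transportable Regression Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression calibration with an external validation study can be biased when the exposure is distributed differently in the two studies. Li, Spiegelman, Wang, Wang and Zhou proposed a transportable estimator for this setting. Their main theorem asserts consistency, asymptotic normality, and the consistency of a variance estimator. In this work, we give a short proof based on one pair of linear equations. These equations identify the regression coefficients and give an exact formula for the estimation error. They replace both the matrix optimization problem and the Kronecker-product calculus of the original argument, and yield the asymptotic variance in closed form. The original variance estimator is shown to be consistent for all exposure and confounder coefficients. For the entries involving the intercept, the original assertion holds if and only if a vector of third moments vanishes. We give an example in which it fails and a correction that is consistent in general.

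\medskip
\noindent\textbf{Keywords:} Asymptotic Variance; External Validation Study; Measurement Error; Regression Calibration
\end{abstract}

\section{Introduction}

Epidemiologic cohorts commonly record an error-prone surrogate in place of the exposure of interest. Regression calibration corrects the resulting bias through the regression of the true exposure on the surrogate, fitted in a validation study \citep{Rosner1989,Carroll2006}. That regression depends on the distribution of the exposure. It can therefore differ between a main study and an external validation study even when the instrument behaves identically in both.

\citet{Li2025} addressed this problem for linear outcome models. They take only the model for the surrogate given the true exposure from the validation study, and learn the rest from the main study. The proof of their Theorem~1 applies the delta method and rests on two long calculations. The first identifies the calibration parameters by minimizing a variance over pairs of linear operators. The second differentiates the estimator block by block, using Kronecker products and commutation matrices. The linear-operator approach is used again by \citet{Li2026} to study the bias of ordinary regression calibration. \citet{Zhao2026} treat a different design, with external replicates, by deconvolution. We know of no other proof of the theorem. Our comparisons are with the arXiv version of \citet{Li2025}.

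This article makes three contributions. First, we observe that the correction matrix solves a pair of linear equations, \eqref{eq:key} below. Multiplying the two models for the surrogate by the observed regressors and taking expectations gives the same pair, and identification follows. This step is in the tradition of moment corrections for attenuation \citep{Fuller1987,Buonaccorsi2010}. Second, subtracting the population equations from their sample version gives the estimation error exactly, and all the derivatives can be read off from the result. Third, we determine exactly when the original variance estimator is consistent. Its intercept row and column can be inconsistent under skewed errors, so that part of the theorem cannot be proved as printed. We prove every other assertion and repair this one.

\section{Methods}

\subsection{Notation}

Let $Y$ be the outcome, $X$ and $Z$ the true and surrogate exposures in $\mathbb R^p$, and $W$ the error-free confounders in $\mathbb R^q$. The main study supplies $n_M$ independent copies of $(Y,Z,W)$. Independently, the validation study supplies $n_V$ independent copies of $(X,Z,W)$ from a possibly different population. We write $E$ and $E_V$ for expectations in the two populations. The vectors
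\[
\tX=(1,X^\T,W^\T)^\T,\quad \tZ=(1,Z^\T,W^\T)^\T,\quad \tW=(1,0^\T,W^\T)^\T,\quad u=(1,0^\T,0^\T)^\T
\]
all have length $1+p+q$. Coefficient vectors are partitioned accordingly, as in $\beta=(\beta_0,\beta_1^\T,\beta_2^\T)^\T$.

\subsection{Regression Calibration}

In the main study, the linear outcome model and the surrogacy assumption give
\begin{equation}
E(Y\mid X,Z,W)=\tX^\T\beta, \label{eq:outcome}
\end{equation}
and the regression calibration model is
\begin{equation}
E(X\mid Z,W)=\gamma_0+\Gamma_1^\T Z+\Gamma_2^\T W. \label{eq:calib}
\end{equation}
By iterated expectation, the regression of $Y$ on the observed variables is also linear:
\begin{equation}
Y=\tZ^\T\beta^*+r,\qquad E(r\mid Z,W)=0. \label{eq:naive}
\end{equation}

\subsection{Transportability Assumption}

The surrogate follows the two models
\begin{align}
Z&=c_0+C_1^\T X+C_2^\T W+\epsilon_e=C^\T\tX+\epsilon_e, & C&=(c_0,C_1^\T,C_2^\T)^\T, \label{eq:error}\\
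Z&=b_0+B_2^\T W+\epsilon_z=B^\T\tX+\epsilon_z, & B&=(b_0,0_{p\times p},B_2^\T)^\T. \label{eq:marg}
\end{align}
The errors have mean zero and variances $\Sigma_e$ and $\Sigma_z$, with $\epsilon_e$ independent of $(X,W)$ and $\epsilon_z$ independent of $W$. Single transportability means that \eqref{eq:error} holds in both studies with the same $C$ and $\Sigma_e$. Model \eqref{eq:marg} concerns only the main study.

As in the proof of \citet{Li2025}, the matrices $\Gamma_1$, $\Sigma_e$, $\Sigma_z$ and $\Sigma_e^{-1}-\Sigma_z^{-1}$ are assumed nonsingular. That proof also takes the asymptotic normality of the least squares fits for granted, and we make the usual conditions for it explicit. All variables have finite second moments; $E\|\tZ r\|^2$, $E\|\epsilon_z\|^4$ and $E_V\|\epsilon_e\|^4$ are finite; and $M=E(\tZ\tZ^\T)$ and $E_V(\tX\tX^\T)$ are nonsingular.

\subsection{Transportable Regression Calibration and Its Asymptotic Properties}

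Let $\theta=(\theta_1,\ldots,\theta_5)=(\beta^*,C,\Sigma_e,B,\Sigma_z)$. Its estimate $\wh\theta$ comes from least squares fits of \eqref{eq:naive} and \eqref{eq:marg} in the main study and of \eqref{eq:error} in the validation study. Each error variance is estimated by the average outer product of the residuals. A hat on a function of $\theta$ denotes its value at $\wh\theta$. Define
\begin{equation}
G=(C\Sigma_e^{-1}-B\Sigma_z^{-1})(\Sigma_e^{-1}-\Sigma_z^{-1})^{-1}, \label{eq:G}
\end{equation}
and let $L$ be the identity matrix of order $1+p+q$ with its middle $p$ columns replaced by $G$. Stacking the three formulas in equation (15) of \citet{Li2025}, their estimator is
\[
\wh\beta=h(\wh\theta),\qquad h(\theta)=L\beta^*=(\beta_0^*,0^\T,\beta_2^{*\T})^\T+G\beta_1^*.
\]
The variance estimator written out block by block in their Supplementary Material A.3 is the delta-method formula that treats the five components of $\wh\theta$ as uncorrelated:
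\begin{equation}
\wh V_0=\sum_{j=1}^5 H_j(\wh\theta)\,\wh S_j\,H_j(\wh\theta)^\T. \label{eq:V0hat}
\end{equation}
Here $H_j$ is the Jacobian of $h$ with respect to $\vect(\theta_j)$, and $\wh S_j$ estimates the asymptotic variance $S_j$ of $\sqrt{n_M}\vect(\wh\theta_j-\theta_j)$. They take $\wh S_j$ from the three fits without giving formulas. We allow any consistent choice, and exhibit one in the Appendix.

Our starting point is that \eqref{eq:G} is equivalent to $(G-C)\Sigma_e^{-1}=(G-B)\Sigma_z^{-1}$. Call this common value $K$. Then $(G,K)$ is the unique solution of
\begin{equation}
G=C+K\Sigma_e=B+K\Sigma_z. \label{eq:key}
\end{equation}
We also use the vectors $a_s=\Sigma_s^{-1}(\Sigma_e^{-1}-\Sigma_z^{-1})^{-1}\beta_1^*$, $s\in\{e,z\}$, which are chosen so that
\begin{equation}
a_e-a_z=\beta_1^*,\qquad \Sigma_ea_e=\Sigma_za_z. \label{eq:a}
\end{equation}

To state the variance, let $P_e=\{E_V(\tX\tX^\T)\}^{-1}$. Let $P_z$ be obtained from $E(\tW\tW^\T)$ by inverting the submatrix for $(1,W)$ and leaving the other entries zero. Put
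\begin{align*}
\Omega_s&=(a_s^\T\Sigma_sa_s)P_s+K\var(\epsilon_s\epsilon_s^\T a_s)K^\T,\qquad s\in\{e,z\},\\
V_0&=LM^{-1}E(r^2\tZ\tZ^\T)M^{-1}L^\T+\lambda\Omega_e+\Omega_z,\\
\tau&=\lambda E_V\{\epsilon_e(\epsilon_e^\T a_e)^2\}+E\{\epsilon_z(\epsilon_z^\T a_z)^2\},
\end{align*}
where $\lambda=\lim n_M/n_V$ and $\Omega_e$ is computed in the validation population. Let $\wh\tau$ be the sample version of $\tau$, formed from the residuals, $\wh a_e$, $\wh a_z$ and $n_M/n_V$.

\begin{theorem}\label{thm}
Suppose that the assumptions of Sections 2.1--2.3 hold, and let $n_M,n_V\to\infty$ with $n_M/n_V\to\lambda\in(0,\infty)$.
\begin{enumerate}
\item[(i)] The estimator $\wh\beta$ is consistent, and $\sqrt{n_M}(\wh\beta-\beta)\to N(0,V)$ in distribution, where
\[
V=V_0+u(K\tau)^\T+(K\tau)u^\T.
\]
\item[(ii)] The estimator $\wh V_0$ converges in probability to $V_0$. It is therefore always consistent for the block of $V$ belonging to $(\beta_1,\beta_2)$. It is consistent for all of $V$ if and only if $\tau=0$, which holds in particular for normal or other symmetric errors.
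\item[(iii)] The estimator $\wh V=\wh V_0+u(\wh K\wh\tau)^\T+(\wh K\wh\tau)u^\T$ is always consistent for $V$.
\end{enumerate}
\end{theorem}

The full proof is in the Appendix. In outline, \eqref{eq:key} is used twice. Models \eqref{eq:error} and \eqref{eq:marg} supply a solution of it in terms of second moments, and uniqueness gives $h(\theta)=\beta$. Differencing it then expresses $\wh\beta-\beta$ through the five least squares errors, because \eqref{eq:a} cancels the error in $\wh K$. The only outside results needed are the law of large numbers, the central limit theorem, and the continuous mapping and Slutsky theorems.

\section{Illustrative Example}

The following example shows that the term $\tau$ cannot be omitted. Take $p=q=1$. In both studies, let $X+1$ and $\epsilon_e+1$ be standard exponential and let $W$ and $\eta$ be standard normal, all four being independent. Set $Z=X+\epsilon_e$ and $Y=X+\eta$. Exchangeability of $X$ and $\epsilon_e$ gives $E(X\mid Z,W)=Z/2$. Hence all the assumptions hold, with
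\[
C=(0,1,0)^\T,\quad B=0,\quad \epsilon_z=Z,\quad \Sigma_e=1,\quad \Sigma_z=2,\quad \beta_1^*=\tfrac12,\quad r=\tfrac12(X-\epsilon_e)+\eta.
\]
It follows that $K=(0,1,0)^\T$, $L=M=\mathrm{diag}(1,2,1)$, $a_e=1$ and $a_z=1/2$, and that $\Omega_e$ and $\Omega_z$ are diagonal. Since $E(X^3)=E(\epsilon_e^3)=2$, we have $E(r^2Z)=1$ and $\tau=2\lambda+1$.

Thus the $(\beta_0,\beta_1)$ entry of $V$ is $2+2\lambda$, whereas the same entry of $\wh V_0$ converges to $1$. If the homoscedastic least squares formula is used for $\wh S_1$ instead, that entry converges to $0$. With either choice, the original variance estimator is inconsistent for the full matrix.

\section{Discussion}

Keeping the correction matrix in the implicit form \eqref{eq:key} removes both long calculations from the original proof. The optimization over linear operators is replaced by the moment equation \eqref{eq:moment}. The Jacobians and the six separate variance and covariance formulas are replaced by the identity \eqref{eq:exact}, which treats all coefficients together. No matrix inverse has to be differentiated.

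The term $\tau$ is missing in \citet{Li2025} because least squares coefficients are there taken to be independent of the residual variance, as they are under normal errors. For general errors independent of the regressors, the slopes remain asymptotically uncorrelated with the residual variance, but the intercept need not be. This is the classical dependence between a sample mean and a sample variance; see \citet{Qiu2026} for third-moment terms in another errors-in-variables setting. Standard errors for the exposure effects $\beta_1$, which are of primary interest in epidemiology, are unaffected.

\section*{Appendix: Theoretical derivations}

\subsection*{Identification}

We show that $h(\theta)=\beta$, working in the main study. Let $N=E(\tZ\tX^\T)$. By \eqref{eq:calib}, $N=M\Gamma$, where $\Gamma$ is the identity matrix with its middle columns replaced by $(\gamma_0,\Gamma_1^\T,\Gamma_2^\T)^\T$. Since $\det\Gamma=\det\Gamma_1$, the matrix $N$ is nonsingular.

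Each error $\epsilon_s$ is orthogonal to $(1,W)$ and has covariance $\Sigma_s$ with $Z$. Thus $E(\tZ\epsilon_s^\T)=J\Sigma_s$, where $J=(0,I_p,0)^\T$. Transposing \eqref{eq:error} and \eqref{eq:marg}, multiplying on the left by $\tZ$ and taking expectations gives
\begin{equation}
E(\tZ Z^\T)=NC+J\Sigma_e=NB+J\Sigma_z. \label{eq:moment}
\end{equation}
After multiplication by $N^{-1}$, this is the system \eqref{eq:key}. By uniqueness, $NG=E(\tZ Z^\T)$ and $K=N^{-1}J$. In particular, $K$ has full column rank. The middle columns of $NL$ and $M$ therefore agree, and the remaining columns agree by definition, so $NL=M$. By \eqref{eq:naive} and \eqref{eq:outcome},
\[
NL\beta^*=M\beta^*=E(\tZ Y)=N\beta.
\]
Hence $L\beta^*=\beta$.

\subsection*{An exact formula for the error}

Write $\Delta$ for an estimate minus its population value. Subtracting \eqref{eq:key} from the same equations at $\wh\theta$ gives
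\[
\Delta G=\Delta C+\wh K\Delta\Sigma_e+(\Delta K)\Sigma_e=\Delta B+\wh K\Delta\Sigma_z+(\Delta K)\Sigma_z.
\]
Now $\wh\beta-\beta=\wh L\Delta\beta^*+(\Delta G)\beta_1^*$ and $\beta_1^*=a_e-a_z$. Apply the first expression for $\Delta G$ to $a_e$ and the second to $a_z$. The terms in $\Delta K$ cancel by \eqref{eq:a}, leaving
\begin{equation}
h(\wh\theta)-h(\theta)=\wh L\,\Delta\beta^*+(\Delta C+\wh K\Delta\Sigma_e)a_e-(\Delta B+\wh K\Delta\Sigma_z)a_z. \label{eq:exact}
\end{equation}
This identity is algebraic and holds for any two points $\theta,\wh\theta$ in the domain of $h$. Since $L$, $K$, $a_e$ and $a_z$ are continuous there, it also shows that $h$ is continuously differentiable. Its differential is the right side of \eqref{eq:exact} with $L,K$ in place of $\wh L,\wh K$.

\subsection*{Proof of Theorem \ref{thm} and variance estimates}

\begin{proof}
Consider any one of the three fits, with sample size $n$, regressors $U$, coefficient $D$, error $\epsilon$ and error variance $\Sigma$. With bars denoting sample means, the normal equations give
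\[
\Delta D=\bigl(\overline{UU^\T}\bigr)^{-1}\overline{U\epsilon^\T},\qquad
\Delta\Sigma=\overline{\epsilon\epsilon^\T}-\Sigma-(\Delta D)^\T\,\overline{UU^\T}\,\Delta D.
\]
In each fit, $U\epsilon^\T$ has mean zero and finite variance. Hence $\Delta D=O_p(n^{-1/2})$ and
\begin{equation}
\Delta D=\{E(UU^\T)\}^{-1}\overline{U\epsilon^\T}+o_p(n^{-1/2}),\qquad
\Delta\Sigma=\overline{\epsilon\epsilon^\T}-\Sigma+O_p(n^{-1}), \label{eq:ols}
\end{equation}
where the expectation is taken in the relevant study. In particular, $\wh\theta$ is consistent. So $\wh\beta$ is defined with probability tending to one, and converges in probability to $h(\theta)=\beta$.

The fourth-moment conditions make $\Delta\Sigma_e$ and $\Delta\Sigma_z$ of order $O_p(n_M^{-1/2})$. Substituting \eqref{eq:ols} into \eqref{eq:exact} therefore gives $\wh\beta-\beta=\sum_{j=1}^5\overline{\phi_j}+o_p(n_M^{-1/2})$, where
\begin{align*}
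\phi_1&=LM^{-1}\tZ r, &
\phi_2&=P_e\tX\epsilon_e^\T a_e, &
\phi_3&=K(\epsilon_e\epsilon_e^\T-\Sigma_e)a_e,\\
&&
\phi_4&=-P_z\tW\epsilon_z^\T a_z, &
\phi_5&=-K(\epsilon_z\epsilon_z^\T-\Sigma_z)a_z.
\end{align*}
Here $\phi_2$ and $\phi_3$ are averaged over the validation study, and the others over the main study. Each $\phi_j$ has mean zero and finite variance. The central limit theorem in the two independent samples shows that $\sqrt{n_M}(\wh\beta-\beta)$ has a centered normal limit with variance
\[
\var(\phi_1+\phi_4+\phi_5)+\lambda\var_V(\phi_2+\phi_3).
\]

In this expression the five individual variances contribute $V_0$, because $\epsilon_e$ and $\epsilon_z$ are independent of their regressors. The terms $\phi_4$ and $\phi_5$ are functions of $(Z,W)$, so they are uncorrelated with $\phi_1$ by \eqref{eq:naive}. This conditioning step is the one used by \citet{Li2025}; see also \citet{Spiegelman2001}. Finally, $E_V(\tX)$ is the first column of $E_V(\tX\tX^\T)$, so $P_eE_V(\tX)=u$, and likewise $P_zE(\tW)=u$. Independence then gives
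\[
\lambda E_V(\phi_2\phi_3^\T)+E(\phi_4\phi_5^\T)=u(K\tau)^\T.
\]
Adding this matrix and its transpose to $V_0$ proves (i).

The $j$th summand of \eqref{eq:V0hat} converges in probability to $H_j(\theta)S_jH_j(\theta)^\T$. By the differential found above and \eqref{eq:ols}, this is the limiting variance of $\sqrt{n_M}\,\overline{\phi_j}$. Thus $\wh V_0\to V_0$ in probability. The difference $V-V_0$ is zero outside its first row and column, and it vanishes entirely exactly when $K\tau=0$. Since $K$ has full column rank, (ii) follows.

It remains to estimate $\tau$ and the $S_j$. By \eqref{eq:ols}, the matrices $S_1,\ldots,S_5$ are
\[
M^{-1}E(r^2\tZ\tZ^\T)M^{-1},\quad \lambda\Sigma_e\otimes P_e,\quad \lambda\var_V\{\vect(\epsilon_e\epsilon_e^\T)\},\quad \Sigma_z\otimes P_z,\quad \var\{\vect(\epsilon_z\epsilon_z^\T)\}.
\]
Estimate each by its sample version based on residuals; for $S_1$ this is the estimator of \citet{White1980}. In each fit, $U$ has a finite second moment, so $n\Pr(\|U\|^2>cn)\to0$ for every $c>0$, and hence $\max_i\|U_i\|=o_p(n^{1/2})$. The largest difference between a residual and the corresponding error is therefore $\rho=\max_i\|(\Delta D)^\T U_i\|=o_p(1)$.

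When $\rho\le1$, replacing errors by residuals changes a sample moment of $\epsilon_s$ of order at most four by at most a constant times $\rho\,\overline{(1+\|\epsilon_s\|)^3}$. It changes $\overline{r^2\tZ\tZ^\T}$ by at most $\rho\,\overline{(1+2|r|)\|\tZ\|^2}$. Both bounds are $o_p(1)$, since $E(|r|\,\|\tZ\|^2)<\infty$ by the Cauchy--Schwarz inequality. The law of large numbers now shows that these $\wh S_j$ and $\wh\tau$ are consistent. Together with (ii) and the consistency of $\wh K$, this proves (iii).
\end{proof}

\end{document}
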